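# Trading Time for Accuracy in Constrained Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Escaping a saddle point under constraints calls for an approximate solution of a nonconvex quadratic program, and the progress made is governed by the approximation factor $\rho$. We determine how much time a given $\rho$ costs when the feasible set is an intersection of $m$ concentric ellipsoids. For every $1\le r\le m$, we give a randomized algorithm that attains $1/\rho=2\ln(m/r)+O(\log\log m)$ in time $\exp(O(r\log^3m))$ times a polynomial in the input size. Under the randomized Exponential Time Hypothesis, this is optimal at every scale $r=m^\beta$, including the constant $2$. Thus, for $0<\alpha<1$, the ratio $2\alpha\ln m$ costs $\exp(m^{1-\alpha\pm o(1)})$ time. The lower bound already holds for the squared Euclidean norm over a symmetric polytope, and for box constraints. We also determine the trade-off for Boolean quadratic programming in $m$ variables, where the same time buys the ratio $\alpha\ln m$.

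## 1 Introduction

A method that escapes saddle points needs a direction of negative curvature. Without constraints, an eigenvector supplies one. With constraints, the direction must be feasible, and finding it is a nonconvex quadratic program. Mokhtari, Ozdaglar and Jadbabaie [20] showed that an approximate solution suffices. A subroutine that captures a fraction $\rho$ of the optimum leads to an $(\epsilon,\gamma)$-second-order stationary point in $O(\max\{\epsilon^{-2},\rho^{-3}\gamma^{-3}\})$ iterations. After a change of sign, the program in their main example is

$$
\text{maximize }\ q(x)=x^\top Ax+b^\top x\qquad\text{subject to }\ x\in\mathcal C=\{x\in\mathbb R^d: x^\top Q_ix\le1,\ i=1,\dots,m\},\tag{1}
$$

where $A$ is symmetric and the $Q_i$ are positive semidefinite. They use $\rho\approx1/m^2$ and $\rho=1/m$, which come at different computational costs. This raises the basic question about such a framework: *how much time does a given $\rho$ cost?*

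The two extremes are familiar. Semidefinite programming gives $1/\rho=O(\log m)$ in polynomial time [25]. Over a box, enumerating the faces gives the exact optimum in time $\exp(O(m))$. We determine what lies between them.

**Contributions.** We show that, for $1/\rho=2\alpha\ln m$ with $0<\alpha<1$, the time needed for Problem (1) is

$$
\exp\big(m^{1\pm o(1)}\,e^{-1/(2\rho)}\big),
$$

up to a factor polynomial in the input size. For Boolean quadratic programming and $1/\rho=\alpha\ln m$, it is $\exp(m^{1\pm o(1)}e^{-1/\rho})$.

The upper bounds are unconditional and allow indefinite objectives. They come from a cutting-plane method that either rounds a candidate covariance matrix by sampling a rare Gaussian event, or tests it against a quadratic form with few positive eigenvalues.

The lower bounds assume only the randomized Exponential Time Hypothesis (ETH). Matching the exponent requires a reduction that loses almost nothing in size. For this purpose we construct constraint systems of nearly linear size with a form of list soundness suited to quadratic objectives.

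### 1.1 Related work

**Polynomial time.** The factors used in [20] are taken from [14, 28]. Nemirovski, Roos and Terlaky [25] proved the logarithmic bound for concentric ellipsoids. In the Boolean case the semidefinite relaxation has gap $\Theta(\log m)$ [8, 1]. Arora et al. [3] proved hardness within a power of $\log m$ for that case, and Minzer and Zheng [19] improved it to $(\log m)^{1-o(1)}$. Both use quasi-polynomial reductions. For norm maximization over a symmetric polytope, hardness within a small power of $\log m$ is given in [29]. Nouiehed, Lee and Razaviyayn [26] showed that checking approximate second-order stationarity at a boundary point is NP-hard.

**Subexponential time.** We know of no earlier determination of the trade-off for Problem (1). The closest analogue is set cover on $n$ elements, where the ratio $(1-\beta)\ln n$ costs $\exp(n^{\Theta(\beta)})$ time [9, 12]. Moshkovitz [21] relates the exact exponent there to the Projection Games Conjecture. We do not need that conjecture.

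**Techniques.** Our algorithm combines the round-or-cut principle [7], a dichotomy on the number of large eigenvalues in the spirit of [2], and Vavasis's method for programs with few nonconvex directions [30]. The use of Gaussian correlation to satisfy all constraints with exponentially small probability follows Gluskin [15]. The constraints in our reduction are modeled on Feige's partition systems [13], and the passage to Boolean variables uses the averaging device of [3]. Our constraint systems use the low-degree test and the balanced curves of Moshkovitz and Raz [22, 23], together with a variant of the composition in [24, 11].

## 2 Preliminaries and Definitions

We assume that $m\ge3$ and $\sum_iQ_i\succ0$, so that $\mathcal C$ is compact. We write $\langle X,Y\rangle=\operatorname{tr}(XY)$ and $\operatorname{val}(A)=\max_{x\in\mathcal C}x^\top Ax$.

**Definition 1.** A point $x\in\mathcal C$ is a *$\rho$-approximate solution* of Problem (1) if $q(x)\ge\rho\max_{\mathcal C}q$. We call $1/\rho$ the *ratio*.

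Three special cases will appear.

- In the *polytope case*, every $Q_i$ has rank one and $q(x)=\|x\|^2$.
- In the *box case*, $m=d$ and $\mathcal C=[-1,1]^m$.
- The *Boolean case* is the box case with $b=0$ and $A_{ii}=0$ for all $i$. Here $q$ is affine in each coordinate, so any feasible point can be moved to $\{-1,1\}^m$ without loss.

The linear term in (1) can be removed by adding one constraint. Indeed, $x^\top Ax+t\,b^\top x$ has the same maximum over $\mathcal C\times[-1,1]$ as $q$ has over $\mathcal C$, and its value at $(x,t)$ is at most $\max\{q(x),q(-x)\}$. We therefore take $b=0$.

As in [20], upper bounds count arithmetic operations. Eigendecompositions and Gaussian samples are treated as exact. The symbol $\mathrm{poly}$ without an argument denotes a polynomial in the length of the rational input.

We use two classical inequalities.

**Proposition 1.**

(a) *(Royen [27].) If $g$ is a centered Gaussian vector and $S_1,S_2$ are closed convex sets symmetric about the origin, then $\Pr(g\in S_1\cap S_2)\ge\Pr(g\in S_1)\Pr(g\in S_2)$.*

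(b) *(Brascamp and Lieb [6].) Let a probability measure have density proportional to $e^{-U}$, where $U$ is $C^2$ and $\nabla^2U\succ0$. Then every square-integrable $C^1$ function $h$ satisfies $\operatorname{Var}(h)\le\mathbb E[\nabla h^\top(\nabla^2U)^{-1}\nabla h]$.*

The following assumption is used only for the lower bounds. It follows from the randomized ETH by the sparsification lemma [18].

**Assumption 1.** There is no $\eta>0$ for which a bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $n$ clauses in time $\exp(O(n^{1-\eta}))$.

## 3 Main Result

Change coordinates so that $\frac1m\sum_iQ_i=I$. Then $\mathcal C$ lies in the unit ball and contains the ball of radius $1/\sqrt m$. If $\lambda_{\max}(A)\le0$, the origin is optimal. Otherwise,

$$
\lambda_{\max}(A)/m\le\operatorname{val}(A)\le\lambda_{\max}(A).\tag{2}
$$

Algorithm 1 searches for a matrix $X$ that imitates $x_*x_*^\top$, where $x_*$ is a maximizer. The value $\langle A,X\rangle$ is the sum of the eigenvalues of $X^{1/2}AX^{1/2}$.

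If many small eigenvalues carry this value, the objective at a Gaussian sample is so concentrated that it stays large even on a rare event. We can then afford to wait for a sample that is feasible after only mild scaling. Otherwise, a noticeable part of the value comes from a form with few positive eigenvalues, and that form can be maximized directly.

The parameter $K\ge12$ and the rounding map $\Phi:\mathbb R^d\to\mathcal C$ are specified in Section 4.

---

**Algorithm 1** Sample or cut

**Require:** $r$, $K$, $\Phi$, and a guess $v$ of $\operatorname{val}(A)$. Set $\tau=v/(16K^2r)$ and $\vartheta=\lambda_{\max}(A)/(8Km^2d\|A\|)$.

Run the ellipsoid method on symmetric matrices, starting from the unit Frobenius ball. At each center $X$:

1. If one of $X\succeq\vartheta I$, $\langle Q_i,X\rangle\le1$, $\langle A,X\rangle\ge v$ fails, cut with a violated linear inequality and go to the next center.
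2. Diagonalize $X^{1/2}AX^{1/2}=\sum_j\lambda_ju_ju_j^\top$. Set $\mu_j=\min\{\max\{\lambda_j,0\},\tau\}$.
3. **If** $\sum_j\mu_j\ge(1-2/K)v$, draw $\lceil24e^r\rceil$ independent copies of
$$g=X^{1/2}\sum_{j:\lambda_j>0}\sqrt{\mu_j/\lambda_j}\;\xi_ju_j,\qquad\xi\sim N(0,I),$$
and **return** the best of the points $\Phi(g)$.
4. **Otherwise**, set $B=A-X^{-1/2}\big(\sum_j\mu_ju_ju_j^\top\big)X^{-1/2}$ and find $x\in\mathcal C$ with $x^\top Bx\ge\operatorname{val}(B)/2$. If $x^\top Bx\ge v/K$, **return** $x$. If not, cut with the inequality $\langle B,Y\rangle\le2v/K$ in the variable $Y$.

---

**Theorem 1.** *Let $1\le r\le m$. Algorithm 1, run over polynomially many guesses $v$, takes $\exp(O(r\ln^3m))\cdot\mathrm{poly}$ operations. With probability at least $0.9$, it finds a $\rho$-approximate solution of Problem (1) with*

$$
1/\rho\le2\ln(m/r)+\ln\big(1+\ln(m/r)\big)+O(1).
$$

*In the Boolean case it attains $1/\rho\le\ln(m/r)+5\ln\ln m+O(1)$.*

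**Theorem 2.** *Suppose Assumption 1 holds, and fix $\beta\in(0,1)$ and $\varepsilon>0$. No bounded-error randomized algorithm running in time $\exp(O(m^\beta))\cdot\mathrm{poly}$ attains, for all large $m$,*

(a) *the ratio $(2(1-\beta)-\varepsilon)\ln m$ in the polytope case;*

(b) *the ratio $(2(1-\beta)-\varepsilon)\ln m$ in the box case; or*

(c) *the ratio $(1-\beta-\varepsilon)\ln m$ in the Boolean case.*

Taking $r=m^{1-\alpha}\ln^6m$ in Theorem 1 and comparing with Theorem 2 gives the trade-off.

**Corollary 1.** *Fix $\alpha\in(0,1)$. The ratio $2\alpha\ln m$ for Problem (1), and the ratio $\alpha\ln m$ in the Boolean case, are attainable in time $\exp(m^{1-\alpha+o(1)})\cdot\mathrm{poly}$. Under Assumption 1, the exponent $1-\alpha$ cannot be lowered in either statement.*

**Remark 1.** At a point $x$, the escape subproblem of [20] maximizes $-h^\top\nabla^2f(x)h$ over $h\in\mathcal C-x$ with $\nabla f(x)^\top h=0$. If $x\in s\mathcal C$ with $0\le s<1$, then $(1-s)\mathcal C\subseteq\mathcal C-x\subseteq(1+s)\mathcal C$. Theorem 1, applied in the subspace $\nabla f(x)^\perp$, therefore solves it with factor $\rho(1-s)^2/(1+s)^2$. At the center nothing is lost, and Theorem 2(a) shows that the trade-off there is optimal even for $f(x)=-\|x\|^2$.

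Sections 4 and 5 analyze the two branches of the algorithm, and Section 6 describes the reduction. All proofs are in the Appendix.

## 4 Sampling Step: Many Small Eigenvalues

The vector $g$ in Step 3 has covariance at most $X$. Hence

$$
\mathbb E[g^\top Q_ig]\le1\quad\text{for all }i,\qquad g^\top Ag=\sum_j\mu_j\xi_j^2\ge0.\tag{3}
$$

The cap $\mu_j\le\tau$ will ensure that $g^\top Ag$ is too small with probability at most $e^{-2r}$. It is therefore enough for rounding to succeed with probability of order $e^{-r}$.

### 4.1 Scaling update

For general ellipsoids, set $\ell=\ln(m/r)$ and $K=2\ell+\ln(1+\ell)+12$. Let $\Phi(g)=g/\sqrt K$ if this point is feasible, and $\Phi(g)=0$ otherwise.

**Proposition 2.** *If a centered Gaussian vector $g$ satisfies (3), then $\Pr(g/\sqrt K\in\mathcal C)\ge e^{-r}$.*

### 4.2 Clipping update

In the Boolean case we can clip large coordinates instead of waiting for a sample that has none. Work in the original coordinates, and set

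$$
T^2=\ln(m/r)+5\ln\ln m+10,\qquad K=T^2+2.
$$

Let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi''(t)=\min\{1,T(|t|-T)_+\}$. Define $\Phi(g)_i=(g_i-\psi'(g_i))/\sqrt K$. This point is feasible because $|t-\psi'(t)|\le T+1/(2T)\le\sqrt K$.

**Proposition 3.** *In the Boolean case with $m$ sufficiently large, if a centered Gaussian vector $g$ satisfies (3), then*

$$
\Pr\Big(K\,\Phi(g)^\top A\,\Phi(g)\ge g^\top Ag-\frac{\operatorname{val}(A)}{2K}\Big)\ge\frac{e^{-r}}2.
$$

This is the source of the factor two between the curves. If each coordinate is large with probability $p$, avoiding all large coordinates costs about $e^{mp}$ samples. The proof shows that making the clipping errors harmless costs only about $e^{mp^2}$ samples, up to logarithmic factors in the exponent.

## 5 Cutting Step: Few Large Eigenvalues

In Step 4, the matrix $B$ is congruent to $\sum_j(\lambda_j-\mu_j)u_ju_j^\top$. It has one positive eigenvalue for each $\lambda_j>\tau$, and each such index contributes $\tau$ to $\sum_j\mu_j<v$. Consequently,

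$$
B\preceq A,\qquad\langle B,X\rangle=\langle A,X\rangle-\sum_j\mu_j>\frac{2v}K,\qquad B\text{ has at most }16K^2r\text{ positive eigenvalues}.\tag{4}
$$

The following version of Vavasis's method [30] implements the step.

**Proposition 4.** *If $B$ has $\nu\ge1$ positive eigenvalues, a point $x\in\mathcal C$ with $x^\top Bx\ge\operatorname{val}(B)/2$ can be found in $(m\nu)^{O(\nu)}\cdot\mathrm{poly}\big(d,m,\log(\|B\|/\lambda_{\max}(B))\big)$ operations.*

If Step 4 returns a point, its objective value is at least $v/K$, because $B\preceq A$. If it does not, then $\operatorname{val}(B)<2v/K$. The cut is then violated by $X$ and satisfied by $xx^\top$ for every $x\in\mathcal C$.

## 6 Lower Bound

We turn a formula with $n$ clauses into a program with about $ne^k$ constraints and a gap of about $2k$. This matches Theorem 1 at $r\approx n$.

### 6.1 Constraint systems of nearly linear size

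**Definition 2.** A *constraint system* consists of constraints $u\in U$, variables $w\in W$, and an alphabet $\Sigma$. Each constraint $u$ has a set $\mathcal A_u$ of labels and the same number $\Delta$ of edges. An edge $e$ of $u$ ends at a variable $w(e)$ and carries a map $\pi_e:\mathcal A_u\to\Sigma$. Every variable is the end of some edge.

The system is *satisfiable* if there are labels $a_u\in\mathcal A_u$ and symbols $\sigma_w$ such that $\pi_e(a_u)=\sigma_{w(e)}$ for every $u$ and every edge $e$ of $u$.

It is *$(L,\eta)$-sound* if the following holds for every choice of lists $\mathcal L_w\subseteq\Sigma$ of size at most $L$. For all but a $1/L$ fraction of the constraints $u$, every label $a\in\mathcal A_u$ satisfies $\pi_e(a)\in\mathcal L_{w(e)}$ on at most $\eta\Delta$ edges of $u$.

**Proposition 5.** *Fix $\eta\in(0,1/2)$ and put $L=\lceil\ln^4n\rceil$. For large $n$, a 3-CNF formula with $n$ clauses can be transformed in polynomial time into a constraint system with the following properties.*

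(a) *$|U|\le n^{1+\eta}$. Moreover, $\Delta$, each $|\mathcal A_u|$, and the number of edges at each variable are at most $n^\eta$.*

(b) *The system is satisfiable if the formula is, and is $(L,\eta)$-sound otherwise.*

Standard label cover does not supply these parameters. At the required soundness, the construction of [24] has too many labels, and that of [12] increases the size polynomially. Definition 2 asks for polylogarithmic lists but only for a constant agreement $\eta$. This lets the composition step bundle a constant number of local tests, which keeps the label sets small.

### 6.2 From constraint systems to polytopes

Fix $\kappa>0$ and put $k=\kappa\ln n$. Given a system from Proposition 5, introduce a block of variables $z_u\in\mathbb R^{\mathcal A_u}$ for each $u$. Let $d$ be the total number of variables, and set $J(z)=\|z\|^2/|U|$. Let $G$ be the integer matrix whose rows are the following linear forms.

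1. For each $u$, take the Sylvester–Hadamard matrix of least order at least $|\mathcal A_u|$, keep $|\mathcal A_u|$ columns, and apply each row to $z_u$. The mean square of these forms is $\|z_u\|^2$.
2. For each $w$, take $\lceil e^kn^{3\eta}\rceil$ independent copies of the following random form. For every $\sigma\in\Sigma$, independently choose a uniform edge $e_\sigma$ at $w$, with constraint $u_\sigma$, and independent uniform signs $\phi_\sigma(a)$. The form is
$$
S_w(z)=\sum_{\sigma\in\Sigma}X_\sigma,\qquad X_\sigma=\sum_{a:\ \pi_{e_\sigma}(a)=\sigma}\phi_\sigma(a)\,z_{u_\sigma}(a).\tag{5}
$$

The number $m$ of rows satisfies $d\le m\le|U|e^kn^{5\eta}$. Each row has $\ell_1$-norm at most $n^{2\eta}$.

When $z$ encodes a satisfying labeling, only one term of (5) is nonzero. When the mass of $z$ is spread over many symbols, the sum has a tail that is essentially at least Gaussian.

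**Proposition 6.** *Fix $\eta\in(0,1)$ and let $k$ be sufficiently large. Let $X_1,X_2,\dots$ be finitely many independent, symmetric, finitely valued random variables with*

$$
\mathbb EX_i^2\le k^{-3},\qquad\mathbb EX_i^4\le3\,\mathbb EX_i^2,\qquad\sum_i\mathbb EX_i^2\ge\frac{1+\eta}{2k}.
$$

*Then $\Pr(\sum_iX_i\ge1+1/k)\ge e^{-k}$.*

Write $\operatorname{viol}(z)$ for the number of rows with $|(Gz)_i|>1$.

**Proposition 7.** *If the system is satisfiable, some $z\in\{0,1\}^d$ has $J(z)=1$ and $Gz\in\{-1,1\}^m$. If it is $(L,\eta)$-sound, then with probability $1-o(1)$ every $z\in[-1,1]^d$ satisfies*

$$
(1-\eta)J(z)\le\frac{1+\eta}{2k}+\frac1L+\frac{n^{2\eta}}{|U|}\operatorname{viol}(z).\tag{6}
$$

On the polytope $\|Gz\|_\infty\le1$, this is a gap of $(1-O(\eta))2k$. The last term of (6) lets us replace the constraints by a small penalty, which gives the box and Boolean cases.

## 7 Appendix

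Auxiliary notation is local to each subsection.

### 7.1 Proof of Proposition 2

Each $g^\top Q_ig$ is distributed as $\sum_ja_j\xi_j^2$ with $a_j\ge0$ and $\sum_ja_j\le1$. For $0\le s<1/2$,

$$
\mathbb Ee^{s\,g^\top Q_ig}=\prod_j(1-2sa_j)^{-1/2}\le(1-2s)^{-1/2}.
$$

Take $s=(1-1/K)/2$ and use $K\le12(1+\ell)$. This gives

$$
\Pr(g^\top Q_ig>K)\le\sqrt K\,e^{(1-K)/2}\le\sqrt{12}\,e^{-11/2}\,\frac rm\le\frac r{2m}.
$$

By Proposition 1(a), all $m$ inequalities $g^\top Q_ig\le K$ hold with probability at least $(1-r/(2m))^m\ge e^{-r}$. ∎

### 7.2 Proof of Proposition 3

Put $p=e^{-T^2/2}$, $\omega=(\ln m)^{-5}$ and $\lambda=p/\omega$. Write $g=R\xi$ with $\xi$ standard Gaussian. Since $\mathbb Eg_i^2\le1$, we have $\Pr(|g_i|>t)\le e^{-t^2/2}$. Also $\psi(t)\le(|t|-T)_+^2/2$, so

$$
\mathbb E\psi(g_i)\le\int_0^\infty s\,e^{-(T+s)^2/2}\,ds\le p.
$$

Let $V=\lambda\sum_i\psi(g_i)$. Let $\mathbb P_*$ be the law with density $e^{-V}/\mathbb Ee^{-V}$ relative to the law of $\xi$. Jensen's inequality and the choice of $T$ give

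$$
\mathbb Ee^{-V}\ge e^{-mp^2/\omega}\ge e^{-r}.
$$

Since $V\ge0$, every event $E$ satisfies $\Pr(E)\ge e^{-r}\mathbb P_*(E)$. It thus suffices to show that the event in the proposition has $\mathbb P_*$-probability at least $1/2$.

We first bound the covariance of the clipping error $y=(\psi'(g_i))_i$. Apply Proposition 1(a) to the slab $|g_i|\le T$ and to each superlevel set of $e^{-V}$, and integrate over the level. This yields $\mathbb P_*(|g_i|>T)\le p$. Hence $D=\operatorname{diag}(\psi''(g_i))$ satisfies $\mathbb E_*D\preceq pI$.

The negative log-density of $\mathbb P_*$ has Hessian $I+\lambda R^\top DR$. By symmetry, $g$ and $y$ have mean zero under $\mathbb P_*$. Apply Proposition 1(b) to linear combinations of their coordinates to obtain

$$
\mathbb E_*[gg^\top]\preceq RR^\top,\qquad
\mathbb E_*[yy^\top]\preceq\mathbb E_*\big[DR(I+\lambda R^\top DR)^{-1}R^\top D\big]\preceq\frac{\mathbb E_*D}\lambda\preceq\omega I.\tag{7}
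$$

Here we used $N(I+\lambda N^\top N)^{-1}N^\top\preceq I/\lambda$ with $N=D^{1/2}R$.

For a matrix with zero diagonal, $\max\{\langle A,Y\rangle:Y\succeq0,\ Y_{ii}=1\}\le O(\ln m)\operatorname{val}(A)$ [8]. By semidefinite duality, there is a diagonal matrix $W\succeq A$ with $S:=\operatorname{tr}W\le O(\ln m)\operatorname{val}(A)$. Put $H=W-A$. Since $A$ has zero diagonal, both $W$ and $H$ are positive semidefinite with trace $S$. By (3) and (7),

$$
\mathbb E_*[g^\top Wg]\le S,\qquad\mathbb E_*[g^\top Hg]\le S,\qquad\mathbb E_*[y^\top Wy]\le\omega S,\qquad\mathbb E_*[y^\top Hy]\le\omega S.
$$

The loss caused by clipping satisfies

$$
g^\top Ag-(g-y)^\top A(g-y)\le2|y^\top Wg|+2|y^\top Hg|+y^\top Hy.
$$

The right side is nonnegative. By Cauchy–Schwarz, its $\mathbb P_*$-mean is at most $5\sqrt\omega\,S$. Since $K=O(\ln m)$, this is at most $\operatorname{val}(A)/(4K)$ for large $m$. Markov's inequality completes the proof. ∎

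### 7.3 Proof of Proposition 4

Write $B=B_+-B_-$ for the decomposition into positive and negative parts, and put $\lambda=\lambda_{\max}(B)$. By (2), $\operatorname{val}(B)\ge\lambda/m$. Take a grid of $(m\nu)^{O(\nu)}$ points that covers the unit ball of the range of $B_+$ to within distance $1/(2\sqrt m)$. For each grid point $u$, the function

$$
2u^\top B_+x-u^\top B_+u-x^\top B_-x=x^\top Bx-(x-u)^\top B_+(x-u)
$$

is concave in $x$ and is at most $x^\top Bx$. Maximize it over $\mathcal C$ to accuracy $\lambda/(4m)$ by the ellipsoid method [16].

For the grid point nearest to the projection of a maximizer of $x^\top Bx$, the maximum is at least $\operatorname{val}(B)-\lambda/(4m)$. The best point found therefore has value at least $\operatorname{val}(B)-\lambda/(2m)\ge\operatorname{val}(B)/2$. ∎

### 7.4 Proof of Theorem 1

In the Boolean case we may assume that $m$ is large, since bounded $m$ is handled by enumeration. Try all guesses $v=(1-1/K)^j\lambda_{\max}(A)$ with $j\ge1$ and $v\ge\lambda_{\max}(A)/(2m)$, and keep the best output. By (2), one guess satisfies

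$$
(1-2/K)\operatorname{val}(A)\le v\le(1-1/K)\operatorname{val}(A).
$$

We analyze the run with this guess.

*Termination.* Let $\theta=4md\vartheta$. Consider the matrices

$$
Y=(1-\theta)x_*x_*^\top+\theta Y',\qquad\Big\|Y'-\frac I{2md}\Big\|_F\le\frac1{4md}.
$$

They form a ball of radius $\vartheta$. Each $Y'$ satisfies $Y'\succeq I/(4md)$ and $\operatorname{tr}Y'\le1/m$. Thus $Y\succeq\vartheta I$, and $Y$ is a convex combination of matrices $xx^\top$ with $x\in\mathcal C$. Moreover,

$$
\langle A,Y\rangle\ge\operatorname{val}(A)-2\theta\|A\|\ge(1-1/K)\operatorname{val}(A)\ge v.
$$

This ball lies in the initial ellipsoid, and no cut removes any part of it. The algorithm therefore returns a point within $O(d^4\log(1/\vartheta))$ iterations, which is polynomial in the input length. Runs with the other guesses are stopped after the same number of iterations.

*Quality.* A point returned in Step 4 has value at least $v/K$. In Step 3, put $s=\sum_j\mu_j\ge(1-2/K)v\ge v/2$. For $t\ge0$,

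$$
\ln\mathbb Ee^{-t\,g^\top Ag}=-\tfrac12\sum_j\ln(1+2t\mu_j)\le-ts+t^2\tau s.
$$

Optimizing over $t$ gives

$$
\Pr\big(g^\top Ag<(1-1/K)s\big)\le e^{-s/(4K^2\tau)}\le e^{-2r}.
$$

Combine this with Proposition 2 or 3, using $\operatorname{val}(A)\le2v$. With probability at least $e^{-r}/2-e^{-2r}\ge e^{-r}/8$, a single sample satisfies

$$
K\,\Phi(g)^\top A\,\Phi(g)\ge(1-4/K)v\ge(1-6/K)\operatorname{val}(A).
$$

Some sample succeeds with probability at least $1-e^{-3}>0.9$. In both branches the ratio is at most $K/(1-6/K)\le K+12$, which gives the stated bounds.

*Cost.* Step 3 costs $e^r\cdot\mathrm{poly}$ operations. In Step 4 we have $\operatorname{tr}X\le1$ and $X\succeq\vartheta I$. Hence $\|B\|\le\|A\|/\vartheta$, and (4) gives $\lambda_{\max}(B)\ge2v/K$. By (4) and Proposition 4, the step costs $\exp(O(K^2r\ln m))\cdot\mathrm{poly}$ operations. Finally, $K=O(\ln m)$. ∎

### 7.5 Proof of Proposition 5

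We use three known results.

**(F1) Short PCPs** ([10, 5], with error reduction by expander walks [17]). For any $\delta'=1/\operatorname{polylog}n$, a 3-CNF formula with $n$ clauses can be transformed in polynomial time into $n\operatorname{polylog}n$ Boolean predicates, each on $O(\log\log n)$ variables. If the formula is satisfiable, some assignment satisfies all the predicates. Otherwise, every assignment satisfies at most a $\delta'$ fraction of them.

**(F2) PCPs of proximity** [4, 10]. From a Boolean circuit of size $S$, one can construct in polynomial time a verifier that uses $O(\log S)$ random bits. It reads $O(1)$ bits, chosen nonadaptively, from an input $x$ and a proof of length $\mathrm{poly}(S)$. If the circuit accepts $x$, some proof is always accepted. If no accepted input is within relative distance $1/10$ of $x$, every proof is accepted with probability at most $1/2$.

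**(F3) The subfield low-degree test** [22]. There is an absolute constant $c_0$ with the following property. Let $s\ge3$, $p\ge1$ and $0<\theta\le1/2$. Let $\mathbb H\subseteq\mathbb F$ be finite fields with $|\mathbb H|\ge(s/\theta)^{c_0}$ and $|\mathbb F|\ge p(s/\theta)^{c_0}$. For every table $f:\mathbb F^s\to\mathbb F$, there are at most $\theta^{-c_0}$ polynomials $R_j$ of total degree at most $p$ such that the following holds. Assign to each affine plane $\Pi$ any polynomial $P_\Pi$ of degree at most $p$ on it. Choose $z\in\mathbb F^s$ and $y_1,y_2\in\mathbb H^s$ uniformly and independently, and put $\Pi=z+\operatorname{span}_{\mathbb F}(y_1,y_2)$. Then

$$
\Pr\big(\Pi\text{ is a plane, }P_\Pi(z)=f(z),\text{ and }f(z)\ne R_j(z)\text{ for all }j\big)\le\theta.
$$

This is the usual form in which the list depends on $f$ alone. It is obtained by listing all polynomials that agree with $f$ on a $\theta^{O(1)}$ fraction of the points. The Johnson bound limits their number.

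The following lemma, a version of aggregation through curves [23], will be applied twice.

**Lemma 1.** *There is an absolute constant $c_1$ with the following property. Suppose we are given $M$ tuples, each consisting of $t$ positions in a binary string of length $N$. Let $h\ge2$ and $s\ge3$ be integers with $h^s\ge\max\{M,N\}$. Let $0<\delta<1/2$, $Y\ge st\log_2(h)/\delta$ and $Z=Y^{c_1}$.*

*Then there is a field $\mathbb F$ of characteristic two with $|\mathbb F|\le2hZ^2$, and a family of* views *constructible in time $\mathrm{poly}(|\mathbb F|^s)$. Each view belongs to one tuple, and all tuples have equally many views. All views have the same number of* queries, *at most $|\mathbb F|^3$, and each query points to an element of $\mathbb F^s$. A* label *of a view consists of $\mathrm{poly}(s,t,h)$ field elements. It determines, in time $\mathrm{poly}(s,t,h,|\mathbb F|)$, an* answer *in $\mathbb F$ to each query and an* output *in $\mathbb F^t$. Moreover:*

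(a) *There are at most $2|\mathbb F|^s(2Z)^{2s}$ views, and each point receives at most $s|\mathbb F|^4(2Z)^{2s}$ queries.*

(b) *For every binary string $x$, there is a table $\hat x:\mathbb F^s\to\mathbb F$ such that each view has a label that answers all queries according to $\hat x$ and outputs the restriction of $x$ to its tuple.*

(c) *For every table $f$, there is a list of at most $Z$ binary strings such that the following holds for all but a $\delta$ fraction of the views. If a label has binary output and answers at least a $\delta$ fraction of the queries according to $f$, then its output is the restriction of a listed string to the tuple.*

*Proof.* Let $\mathbb H$ be a field of characteristic two with $Z\le|\mathbb H|<2Z$. Let $\mathbb F$ be its smallest extension of size at least $hZ$. Identify the $N$ positions with points of a grid of side $h$ in $\mathbb F^s$. By interpolation, every string $x$ extends to a polynomial $\hat x$ of total degree at most $p=sh$.

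Repeat all tuples equally often so that their number lies between $|\mathbb F|^s$ and $2|\mathbb F|^s$. Fix distinct $\xi_1,\dots,\xi_t\in\mathbb F$, and let $\mathbb F^\circ$ be the rest of the field. To the $i$th tuple attach the curve

$$
\gamma_i(\xi)=\gamma_i^0(\xi)+b_i\prod_{j=1}^t(\xi-\xi_j),\qquad b_i\in\mathbb F^s,
$$

where $\gamma_i^0$ has degree less than $t$ and maps $\xi_1,\dots,\xi_t$ to the points of the tuple.

Choose the $b_i$ one at a time. For $\xi\in\mathbb F^\circ$ and $z\in\mathbb F^s$, let $\operatorname{load}(\xi,z)$ count the curves chosen so far with $\gamma_i(\xi)=z$. A uniform $b_i$ makes each $\gamma_i(\xi)$ uniform. In expectation, it therefore multiplies $\sum_{\xi,z}2^{\operatorname{load}(\xi,z)}$ by $1+|\mathbb F|^{-s}$. Choosing the best $b_i$ at every step ensures that, at the end,

$$
\operatorname{load}(\xi,z)\le\lambda:=\log_2\big(e^2|\mathbb F|^{s+1}\big)\le s|\mathbb F|.\tag{8}
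$$

A view is a triple $(i,y_1,y_2)$ with $y_1,y_2\in\mathbb H^s$. Its queries are the triples $(\xi,\alpha_1,\alpha_2)\in\mathbb F^\circ\times\mathbb F^2$. Such a query points to

$$
\Gamma(\xi,\alpha_1,\alpha_2)=\gamma_i(\xi)+\alpha_1y_1+\alpha_2y_2.
$$

A label is a polynomial $P(\xi,\alpha_1,\alpha_2)$ of degree at most $tp$ in $\xi$ and total degree at most $p$ in $(\alpha_1,\alpha_2)$. Its answers are its values, and its output is $(P(\xi_j,0,0))_{j\le t}$. Part (a) follows from (8). Part (b) holds with $P=\hat x\circ\Gamma$.

For (c), put $\theta=\delta^2/(4\lambda)$, so that $1/\theta=O(c_1Y^4)$. For a sufficiently large absolute $c_1$, the hypotheses of (F3) hold, and so do

$$
\theta^{-c_0}\le Z,\qquad\frac{(t+1)p}{|\mathbb F^\circ|}<\frac{\delta\,\theta^{c_0}}2.\tag{9}
$$

Indeed, each requirement follows from an inequality of the form $Y^{c_1}\ge(c_1Y)^{O(c_0)}$.

Let the $R_j$ be given by (F3). Call $z$ *unexplained* if $f(z)\ne R_j(z)$ for all $j$. For a plane $\Pi$, let $\operatorname{err}(\Pi)$ be the maximum, over polynomials of degree at most $p$ on $\Pi$, of the fraction of points of $\Pi$ that are unexplained and at which the polynomial equals $f$. Set $\operatorname{err}=0$ on subspaces of lower dimension.

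Applying (F3) to the maximizing polynomials gives $\mathbb E\operatorname{err}(z+\operatorname{span}(y_1,y_2))\le\theta$. By (8), replacing $z$ with $\gamma_i(\xi)$ for uniform $i$ and $\xi\in\mathbb F^\circ$ increases this bound by a factor of at most $\lambda$. By Markov's inequality, all but a $\delta/2$ fraction of the views satisfy

$$
\mathbb E_\xi\operatorname{err}\big(\gamma_i(\xi)+\operatorname{span}(y_1,y_2)\big)\le\delta/2.
$$

The directions $y_1,y_2$ are dependent in at most another $\delta/2$ fraction of the views.

In any remaining view, suppose that $P$ agrees with $f$ on a $\delta$ fraction of the queries. Then it agrees with $f$ at explained points on at least a $\delta/2$ fraction. It therefore agrees with some $R_j\circ\Gamma$ on at least a $\delta\theta^{c_0}/2$ fraction. By (9) and the Schwartz–Zippel lemma, $P=R_j\circ\Gamma$. The required strings are the restrictions of the $R_j$ to the $N$ positions, with nonbinary values replaced by zero. ∎

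We now build the system. Set

$$
D=\lceil2/\eta\rceil,\qquad\delta_1=\frac1{8DL^2},\qquad Z_1=\Big(\frac{\ln^2n}{\delta_1}\Big)^{c_1},\qquad\delta_0=\frac1{12D^2L^3Z_1^2},\qquad Z_0=\Big(\frac{\ln^2n}{\delta_0}\Big)^{c_1}.
$$

Let $\zeta>0$ be a small constant, to be fixed below.

*Outer views.* Apply (F1) with $\delta'=\delta_0/Z_0$. Apply Lemma 1 to the tuples read by the predicates, with $\delta=\delta_0$, $Y=\ln^2(n)/\delta_0$, $h=\lceil Z_0^{1/\zeta}\rceil$, and the least admissible $s$. The condition on $Y$ holds for large $n$, since $s\log_2h=O(\log n)$ and $t=O(\log\log n)$.

We have $h^s\le n^{1+o(1)}$ and $(2Z_0)^s\le n^{O(\zeta)}$. Hence there are at most $n^{1+O(\zeta)}$ outer views, and each outer point receives at most $\Delta_0=n^{O(\zeta)}$ queries. The field $\mathbb F$ has polylogarithmic size, and labels have polylogarithmic length.

Call an outer label *admissible* if its output is binary and satisfies the predicate of its view. Suppose the formula is unsatisfiable. Given any table, at most a $Z_0\delta'=\delta_0$ fraction of the views have their predicate satisfied by a string in the list of Lemma 1(c). It follows that

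$$
\text{any table and any partial admissible labeling agree on at most a }3\delta_0\text{ fraction of all outer queries.}\tag{10}
$$

*Inner views.* The outer labels are too long, so we replace them with local tests. Fix an outer view $V$. Encode its labels with an explicit binary linear code of polynomial length and relative distance at least $1/4$.

For each query $e$ of $V$, each bit position $i\le\log_2|\mathbb F|$, and each $c\in\{0,1\}$, consider the encodings of admissible labels whose answer to $e$ has $i$th bit $c$. A circuit of polylogarithmic size recognizes them. An *inner string* for $V$ consists of one common input block and, for each of these circuits, a proof as in (F2). For an inner string $x$, let $a(x)$ be the admissible label whose encoding is within relative distance $1/10$ of the input block, if one exists. There is at most one.

The *test* for $e$ runs each of its $2\log_2|\mathbb F|$ verifiers $t'$ times independently. It *accepts* a symbol $\sigma\in\mathbb F$ if, for every $i$, all runs of the verifier for $(e,i,\sigma_i)$ accept. It *errs* on $x$ if it accepts a symbol other than the answer of $a(x)$ to $e$. When $a(x)$ is undefined, accepting any symbol is an error.

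By (F2), for fixed $x$ and $e$ the test errs with probability at most $2^{1-t'}\log_2|\mathbb F|$. Choose $t'=O(\log\log n)$ so that this is at most $\delta_1/Z_1$.

Each query $e$ of $V$ and each choice of random bits determine a tuple of positions read by the test. Pad the strings, tuples and random bits to common lengths. Then there are $\exp(O((\log\log n)^3))$ tuples, each of length $O((\log\log n)^2)$.

Apply Lemma 1 to these tuples with $h=2$, $\delta=\delta_1$, $Y=\ln^2(n)/\delta_1$, and the least admissible $s$. This gives the *inner views* and *inner points* of $V$. Each inner view belongs to one outer query, and all outer queries have equally many inner views. For each $V$, the numbers of inner views, inner points, and labels and queries per inner view are all $\exp(\mathrm{poly}(\log\log n))=n^{o(1)}$.

*The system.* The variables are the queried inner points of all outer views, and $\Sigma$ is the inner field. Choose a uniform outer query $e_1$. Independently choose $e_2,\dots,e_D$ among the queries to the same outer point, each by taking a uniform integer in $\{1,\dots,\Delta_0\}$ modulo the number of such queries. Each of these choices has density at most two relative to the uniform choice. Finally, choose a uniform inner view of each $e_i$. There is one constraint for every outcome of these equally likely choices.

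A label of the constraint is a tuple $(\sigma,P_1,\dots,P_D)$. Here $\sigma\in\mathbb F$, and $P_i$ is a label of the $i$th inner view whose output is binary and makes its test accept $\sigma$. The edges of the constraint are the queries of the $D$ inner views. The maps $\pi_e$ return the answers of the $P_i$.

There are at most $n^{1+O(D\zeta)}$ constraints, each with $n^{o(1)}$ labels and edges. A variable of $V$ occurs only in constraints based at one of the polylogarithmically many points queried by $V$. It therefore has at most $n^{O(D\zeta)}$ edges. A sufficiently small $\zeta$ gives (a).

If the formula is satisfiable, take the outer labels from Lemma 1(b). Encode them, and supply correct proofs for the circuits that accept them. Then take the inner tables and labels from Lemma 1(b). These satisfy the system.

*Soundness.* Suppose the formula is unsatisfiable, and fix lists of size at most $L$. For each outer view $V$, cover the lists on its inner points by $L$ tables. Lemma 1(c) gives at most $LZ_1$ inner strings $x$. Let $\mathcal B_V$ be the set of the corresponding labels $a(x)$ that are defined.

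Call an inner view of $V$ *faulty* if it is exceptional in Lemma 1(c) for one of the $L$ tables, or if its test errs on one of the listed strings. At most a $2L\delta_1$ fraction of the inner views are faulty.

Say that two queries to the same outer point, from views $V$ and $V'$, *collide* if a label in $\mathcal B_V$ answers the first as a label in $\mathcal B_{V'}$ answers the second. To bound collisions, label each $V$ with a uniform member of $\mathcal B_V$, when this set is nonempty. Independently, give each outer point the answer obtained from a uniform query to it and a uniform member of that query's set.

Consider a uniform query and a second uniform query to the same point. The expected agreement of the random labeling is at least their collision probability divided by $(LZ_1)^2$. By (10), they collide with probability at most $3\delta_0(LZ_1)^2$.

Allowing for the density factors of two, the fraction of constraints containing a faulty inner view or a colliding pair is at most

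$$
2D\cdot2L\delta_1+4\binom D2\cdot3\delta_0(LZ_1)^2\le\frac1L.
$$

Take any other constraint and any of its labels $(\sigma,P_1,\dots,P_D)$. Suppose the answers of $P_i$ lie in the lists on more than an $\eta/2$ fraction of its queries. Then $P_i$ agrees with one table on at least an $\eta/(2L)\ge\delta_1$ fraction. Its output is therefore the restriction of a listed string $x$. The test accepts $\sigma$ and does not err on $x$, so $a(x)$ is defined and answers $e_i$ with $\sigma$.

Since no pair collides, this happens for at most one $i$. The label therefore meets the lists on at most a $1/D+\eta/2\le\eta$ fraction of its edges. ∎

### 7.6 Proof of Proposition 6

Adding an independent symmetric variable reduces an upper-tail probability by a factor of at most two. At this cost, discard variables until the total variance lies between $(1+\eta)/(2k)$ and $2/k$. It suffices to prove the bound $2e^{-k}$ for the remaining sum. Put $Y_i=X_i\mathbf 1\{|X_i|\le k^{-1/2}\}$.

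*Case 1: $\sum_i\mathbb E(X_i^2-Y_i^2)\ge\eta/(4k)$.* Let $p_i=\Pr(|X_i|>k^{-1/2})$, so that $p_i\le k^{-2}$. Since $\sum_i\mathbb EX_i^4\le6/k$, Cauchy–Schwarz gives $\sum_ip_i\ge\eta^2/(96k)$. For large $k$, we can thus partition the indices into $N=\lceil2\sqrt k\rceil$ groups, each with $\sum p_i=\Omega(k^{-3/2})$.

In each group, some $|X_i|$ exceeds $k^{-1/2}$ with probability at least $k^{-2}$. Given the absolute values, that term is positive and the rest of the group has nonnegative sum with probability at least $1/4$. Hence the total sum is at least $2$ with probability at least $(4k^2)^{-N}=e^{-o(k)}$.

*Case 2: the inequality of Case 1 fails.* Then $\sum_i\mathbb EY_i^2\ge(1+\eta/2)/(2k)$. Let $S=\sum_iY_i$. Conditioning on the absolute values shows that $\Pr(\sum_iX_i\ge s)\ge\frac12\Pr(S\ge s)$ for every $s$.

Put $\Psi(t)=\ln\mathbb Ee^{tS}$. For $0\le t\le8k$ we have $t^2\mathbb EY_i^2\le64/k$. Thus, for large $k$,

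$$
\Psi(t)\ge\sum_i\ln\Big(1+\frac{t^2\,\mathbb EY_i^2}2\Big)\ge\Big(1+\frac\eta3\Big)\frac{t^2}{4k}.\tag{11}
$$

By convexity, $\Psi'(8k)\ge\Psi(8k)/(8k)\ge2$. Choose $t\in(0,8k]$ with $\Psi'(t)=y:=1+k^{-1/8}$. Then $t\ge\sqrt k$, since otherwise

$$
\Psi'(t)\le\sum_i\mathbb E[Y_i\sinh(tY_i)]\le2t\sum_i\mathbb EY_i^2\le4/\sqrt k.
$$

Under the law tilted by $e^{tS-\Psi(t)}$, the mean of $S$ is $y$. Using $x\coth x\le1+x$ for $x>0$, its variance is at most

$$
\sum_i\frac{\mathbb E[Y_i^2\cosh(tY_i)]}{\mathbb E\cosh(tY_i)}\le\big(k^{-1/2}+t^{-1}\big)\Psi'(t)\le\frac4{\sqrt k}.
$$

By Chebyshev's inequality, $|S-y|\le k^{-1/8}/2$ has tilted probability at least $1/2$. Also, (11) gives $ty-\Psi(t)\le ky^2/(1+\eta/3)$. Undoing the tilt, for large $k$ we obtain

$$
\Pr(S\ge1+1/k)\ge\frac12\exp\Big(-\frac{ky^2}{1+\eta/3}-4k^{7/8}\Big)\ge4e^{-k}.\qquad∎
$$

### 7.7 Proof of Proposition 7

Given a satisfying labeling, let $z_u$ be the coordinate vector of $a_u$. Then $J(z)=1$, and each Hadamard form equals $\pm1$. In (5), $X_\sigma$ equals $\pm1$ for $\sigma=\sigma_w$ and vanishes otherwise. This proves the first claim.

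For the second claim, define

$$
p_w(\sigma)=\mathbb EX_\sigma^2=\mathbb E_{e\text{ at }w}\sum_{a:\ \pi_e(a)=\sigma}z_{u(e)}(a)^2,\qquad\operatorname{light}_w(z)=\sum_{\sigma:\ p_w(\sigma)\le k^{-3}}p_w(\sigma),
$$

where $u(e)$ is the constraint of $e$. These quantities involve only the blocks adjacent to $w$, which have at most $s=n^{2\eta}$ coordinates in total. Let $\mathcal Z_w$ be the set of values of these coordinates for which every block has norm at most one and $\operatorname{light}_w(z)\ge(1+\eta)/(2k)$.

For a fixed point of $\mathcal Z_w$, the $X_\sigma$ are independent and symmetric. The fourth-moment bound for sums of random signs gives $\mathbb EX_\sigma^4\le3\mathbb EX_\sigma^2$. Apply Proposition 6 to the terms with $p_w(\sigma)\le k^{-3}$, and use symmetry for the others. This gives

$$
\Pr\big(S_w(z)\ge1+1/k\big)\ge e^{-k}/2.
$$

Cover $\mathcal Z_w$ by at most $(5ks)^s$ cubes of side $1/(2ks)$, and choose a point of $\mathcal Z_w$ in each. The probability that, for some $w$, a chosen point has all its sampled forms below $1+1/k$ is at most

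$$
|W|\,(5ks)^s\exp(-n^{3\eta}/2)=o(1).
$$

Each row has $\ell_1$-norm at most $s$, so it varies by at most $1/(2k)$ on a cube. Thus, with probability $1-o(1)$, every point of every $\mathcal Z_w$ violates a row of $w$. Assume that this event holds.

Fix $z\in[-1,1]^d$. Call $w$ *good* if $z$ violates no row of $w$ and no Hadamard row of an adjacent constraint. For good $w$, all adjacent blocks have norm at most one, and so $\operatorname{light}_w(z)<(1+\eta)/(2k)$. Give such a variable the list $\mathcal L_w=\{\sigma:p_w(\sigma)>k^{-3}\}$, whose size is at most $k^3\le L$. Give all other variables empty lists.

We have $J(z)=\mathbb E_e\sum_az_{u(e)}(a)^2$ for a uniform edge $e$. Split this sum into three parts.

- *Edges ending at variables that are not good.* One violated row affects at most $\Delta$ variables, and hence at most a fraction $n^\eta/|U|$ of the edges. Since $\|z_u\|^2\le n^\eta$, this part is at most $n^{2\eta}\operatorname{viol}(z)/|U|$.
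- *Edges ending at good variables, with $\pi_e(a)\notin\mathcal L_{w(e)}$.* Conditioning on $w(e)$ bounds this part by $(1+\eta)/(2k)$.
- *Terms with $\pi_e(a)\in\mathcal L_{w(e)}$.* These involve only blocks of norm at most one, so the exceptional constraints of Definition 2 contribute at most $1/L$. The other constraints contribute at most $\eta J(z)$.

Adding the three bounds proves (6). ∎

### 7.8 Proof of Theorem 2

Take $\eta$ small in terms of $\beta$ and $\varepsilon$, and apply Propositions 5 and 7. In each case we construct a program whose optimum is at least $1-o(1)$ if the formula is satisfiable. If it is not, the optimum is at most $(1+O(\eta))/(2k)$ with probability $1-o(1)$.

*Polytope case.* Maximize $J$, a multiple of $\|z\|^2$, subject to $\|Gz\|_\infty\le1$. The Hadamard rows force $z\in[-1,1]^d$, so (6) gives the claimed gap. The number of constraints is at most $n^{1+\kappa+O(\eta)}$.

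*Box case.* Put $\Lambda=\lceil n^{3\eta}\rceil/|U|$, and maximize

$$
P(z,y)=J(z)-\Lambda\|Gz-y\|^2\qquad\text{over }(z,y)\in[-1,1]^{d+m}.
$$

A satisfying labeling gives value one, with $y=Gz$. For soundness, apply (6) to $z'=z/(1+\eta)$. Each row violated by $z'$ incurs a penalty of at least $\Lambda\eta^2$ in $P(z,y)$. For large $n$, this exceeds its contribution $O(n^{2\eta}/|U|)$ to the bound on $J(z)=(1+\eta)^2J(z')$. Hence $P\le(1+O(\eta))/(2k)$. The number of variables is at most $n^{1+\kappa+O(\eta)}$.

*Boolean case.* The matrix of $P$ has trace $d/|U|-\Lambda(\|G\|_F^2+m)$. The bounds on $m$ and on the rows of $G$ show that its absolute value is at most $e^kn^{O(\eta)}$.

Replace each variable of $P$ by the average of $N$ new variables in $\{-1,1\}$. This divides the trace by $N$. Choose $N=e^kn^{O(\eta)}$, even and large enough that the new trace is at most $k^{-2}$ in absolute value. Deleting the diagonal then changes the value at every sign vector by at most $k^{-2}$. Since $N$ is even, the values $0$ and $\pm1$ used by a satisfying labeling can be represented. The gap is preserved, and the number of Boolean variables is at most $n^{1+2\kappa+O(\eta)}$.

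*Choice of $\kappa$.* In the first two cases take $\kappa=1/\beta-1-O(\eta)$. In the third take $2\kappa=1/\beta-1-O(\eta)$. The $O(\eta)$ terms, whose constants may depend on $\beta$, are chosen so that the final program has $m'\le n^{(1-\eta)/\beta}$ constraints.

The gap is $(1-O(\eta))\,2\kappa\ln n$. This is at least $(2(1-\beta)-O(\eta))\ln m'$ in the first two cases, and at least $(1-\beta-O(\eta))\ln m'$ in the third. For small $\eta$, it exceeds the ratio in the theorem.

An algorithm with that ratio would therefore decide satisfiability with bounded error, by evaluating the objective at its output. The reduction takes polynomial time, so the total time would be $\exp(O(n^{1-\eta}))$. This contradicts Assumption 1. ∎
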